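\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\med}{median}

\title{Certifying Robustness Via Lipschitz Networks\\ Can Cost a Factor of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be certified against $\ell_\infty$ perturbations by bounding the product of the induced $\infty$-norms of its weight matrices. With sorting activations, such networks approximate every Lipschitz function. However, this leaves open whether they do so efficiently: if a small network is robust, does a small Lipschitz network certify a comparable radius? In this work, we show that the answer is no. We give a classification task in dimension $d$ that is solved with constant margin by a $1$-Lipschitz function with $O(d)$ ReLU neurons. On this task, a Lipschitz network of depth $D$ and width $w$ that has a constant advantage over chance can certify only a radius $O(D\log^2(Dw)/d)$. The bound covers GroupSort, $\ell_\infty$-distance and SortNet layers, and it extends to interval bound propagation. We then show that a loss of order $d$ always suffices, so the bound is tight up to logarithms at polylogarithmic depth and polynomial width. Finally, at unrestricted depth, certifying one third of the true radius can require exponential size. No result relies on a complexity assumption.
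\end{abstract}

\section{Introduction}

Classifiers and control policies are often deployed on inputs that have been corrupted by sensor error or by an adversary. In safety-critical settings one wants a \textbf{certificate of robustness}, that is, a proof that no perturbation within a given radius changes the decision by much. \citet{wu2025} obtain such a certificate for behavior cloning by normalizing each layer of the policy network. The product $\prod_j\Norm{W_j}_\infty$ is then a global Lipschitz constant, and it bounds the reward lost to perturbed observations. They note that the constraint may prevent the network from fitting the expert. They do not ask how large a network must be to satisfy it.

Scalable approaches to $\ell_\infty$ certification fall into two groups. The first is randomized smoothing \citep{cohen2019}. It applies to any network, but its certified radius decays like $d^{-1/2}$ in the input dimension $d$ \citep{blum2020,kumar2020}. The second propagates a bound through the layers, using either a product of norms or Interval Bound Propagation (IBP) \citep{gowal2018}. This group appears to escape the dependence on dimension, because it is universal. Norm-constrained GroupSort networks \citep{anil2019} and $\ell_\infty$-distance networks \citep{zhang2021} approximate every $1$-Lipschitz function, and there is an analogous theorem for IBP \citep{baader2020}. The networks in these theorems, however, are exponentially large. This leaves the following question.
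\begin{quote}
\emph{If a small network is robust at radius $r$, is there a small network whose layer-by-layer certificate proves a radius comparable to $r$?}
\end{quote}

The known obstructions do not answer it. \citet{huster2018} showed that norm-constrained ReLU networks are not universal. The closest result is due to \citet{zhang2022}. They proved that networks with \emph{coordinatewise} activations certify only a radius $O(1/d)$ for some Boolean functions, and that MaxMin networks need depth $\Omega(d)$ to represent all Boolean functions exactly. They also showed that $\ell_\infty$-distance layers remove both obstructions, which led them to SortNet. For IBP, \citet{mirman2022} proved impossibility results for exact analysis and for one hidden layer. \citet{wang2022} proved, under a complexity assumption, that networks with precise interval bounds cannot be constructed efficiently. Finally, the size lower bounds of \citet{li2022} concern robustness itself, and do not separate robust networks from certified ones.

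\textbf{Technical Contributions} We answer the question by turning the certificate of \citet{wu2025} into a lower bound. Weight normalization makes every hidden neuron globally Lipschitz, so the gradient of each neuron has bounded $\ell_1$-norm and a typical input coordinate has influence $O(1/d)$ on it. We construct a task on which this prevents any layer from adding much more than $1/d$ to the margin, although a linear-size $1$-Lipschitz function has constant margin. To our knowledge, this is the first dimension barrier that applies to the universal architectures. We then extend the bound to IBP and show that its dependence on $d$ is optimal up to logarithms. Lastly, we prove an exponential size bound with no restriction on depth.

\section{Preliminaries}

\paragraph{Notation} Lipschitz constants and distances on $\R^d$ refer to $\Norm{\cdot}_\infty$. For a matrix, $\Norm{W}_\infty$ is the induced norm, which is the largest $\ell_1$-norm of a row. Labels are $y\in\{-1,+1\}$, and a function $f:\R^d\to\R$ classifies by its sign.

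\paragraph{Lipschitz Network} We use one model that contains the standard architectures.

\begin{definition}[LipsNet]
A LipsNet of depth $D$ computes $f(x)=x_D\in\R$, where $x_0=x$ and
\[
x_j=O_j\big(\sigma_j(W_jx_{j-1}+b_j)\big),\qquad j=1,\dots,D .
\]
The map $\sigma_j$ applies a $1$-Lipschitz function to each coordinate, and different coordinates may use different functions. Each output of $O_j$ is an order statistic of some subset of its inputs. The \emph{width} $w\ge d$ is the largest dimension of any vector in this computation. The \emph{certified constant} is $K=\prod_j\Norm{W_j}_\infty$, which we assume is positive.
\end{definition}

Singleton subsets give ordinary networks, including those of \citet{wu2025}. Larger subsets give max-pooling and GroupSort with any group size. Taking $\sigma_j=|\cdot|$ gives $\ell_\infty$-distance and SortNet layers, at the cost of squaring the width. Weights and biases are arbitrary real numbers.

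\paragraph{Certificates} A LipsNet is $K$-Lipschitz, which gives the first certificate below.

\begin{definition}[Lipschitz Certificate]
A LipsNet $f$ certifies $(x,y)$ at radius $\rho$ if $yf(x)>K\rho$.
\end{definition}

\begin{definition}[Interval Certificate]
Start from the box $x+[-\rho,\rho]^d$. Apply each affine map, each $\sigma_j$ and each $O_j$ in turn, replacing the image every time by the smallest box that contains it. Let $I_f(x,\rho)$ be the final interval. IBP certifies $(x,y)$ at radius $\rho$ with margin $\gamma\ge0$ if $ya>\gamma$ for all $a\in I_f(x,\rho)$.
\end{definition}

When the two labels are equally likely, a constant classifier certifies half of the data at every radius. Certified accuracy $1/2$ is therefore the trivial level.

\section{The Cost of Certification with a Lipschitz Neural Network}

\subsection{A Dimension Barrier from the Lipschitz Constant}

We first state the main separation, and then give its forms for approximation and for IBP. All proofs are in Appendix A.

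\begin{theorem}[Dimension Barrier]\label{thm:main}
There are absolute constants $r,C>0$ such that, for every sufficiently large $d$ divisible by $10$, there is a distribution $\nu$ on $[0,1]^d\times\{-1,+1\}$ with equally likely labels and the following properties.
\begin{enumerate}
\item[(a)] Some $1$-Lipschitz function $F:\R^d\to\R$ satisfies $F(x)=ry$ on the support of $\nu$ and is computed exactly by a ReLU network with $O(d)$ neurons and depth $O(\log d)$.
\item[(b)] For every LipsNet $f$ and every $\epsilon\in[5/d,1/4]$,
\[
\Pr_{(x,y)\sim\nu}\big[\,yf(x)>K\rho\,\big]\le\frac12+\epsilon
\qquad\text{whenever}\qquad
\rho\ge\frac{C\,D\log^2(Dw)}{\epsilon\,d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The data consist of one angle for each edge and each vertex of an expander graph. The angles obey local linear constraints, and the label is a global parity. Turning any one vertex angle by half a circle changes the label. Which vertex was turned can be changed continuously, without leaving the data, by rotating edge angles. A Lipschitz neuron therefore responds in almost the same way to most choices of the vertex. An input coordinate does not respond at all to most choices, and we propagate this through the network.

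The construction is a continuous version of those of \citet{tseitin1968} and \citet{cai1992}, and moving a violated vertex is familiar from communication complexity \citep{goos2018}. The bounded total influence of $\ell_\infty$-Lipschitz functions was used by \citet{austin2016}. Discarding a small exceptional set at each gate follows \citet{razborov1985}.
\end{remark}

\begin{corollary}[Universal Approximation Is Not Efficient]\label{cor:approx}
Every LipsNet with $\E_\nu|f(x)-F(x)|\le r/8$ has
\[
K\ge\frac{r\,d}{16\,C\,D\log^2(Dw)} .
\]
In particular, if $K=O(1)$ and $D\le d^{1-a}$ for a fixed $a>0$, then $w\ge\exp(\Omega(d^{a/2}))$.
\end{corollary}

Networks trained for IBP need not have a small product of norms. The next bound depends on that product only through its logarithm.

\begin{theorem}[Barrier for IBP]\label{thm:ibp}
For the same $\nu$, every LipsNet $f$, every $\epsilon\in[5/d,1/4]$ and every $\gamma\in(0,K]$, the probability that IBP certifies $(x,y)$ at radius $\rho$ with margin $\gamma$ is at most $1/2+\epsilon$ whenever
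\[
\rho\ge\frac{C\,D\,\log w\,\log(DwK/\gamma)}{\epsilon\,d}.
\]
\end{theorem}

\begin{remark}
Suppose that the width, the absolute values of the weights and $1/\gamma$ are at most polynomial in $d$. Then $\log(K/\gamma)=O(D\log d)$. For constant $\epsilon$, the certified radius is therefore $O(D^2\log^2 d/d)$.
\end{remark}

\subsection{Tightness and Networks of Unrestricted Depth}

We next show that the loss never needs to exceed order $d$. We describe the given robust classifier as a Boolean circuit, which covers any network evaluated in finite precision.

\begin{theorem}[A Factor of Order $d$ Suffices]\label{thm:upper}
Let $\mathcal{D}\subseteq[0,1]^d\times\{-1,+1\}$, $R\in(0,1]$ and $a=R/(d+1)$. Consider an AND/OR/NOT circuit of depth $\Delta$ with $s$ gates, counting inputs, that reads a binary code for each coordinate of a point $x'\in(a\mathbb{Z}\cap[-1,2])^d$. Suppose that it outputs $y$ whenever $(x,y)\in\mathcal{D}$ and $\Norm{x'-x}_\infty\le R$. Then some LipsNet with $K\le1$, depth $\Delta+3$ and width $O(ds)$ satisfies
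\[
yf(x)\ge\frac{R}{4(d+1)}\qquad\text{for all }(x,y)\in\mathcal{D}.
\]
\end{theorem}

\begin{remark}
The network for $F$ has bounded fan-in, depth $O(\log d)$ and coefficients from a fixed finite set of rationals. On grid inputs it only handles numbers with $O(\log d)$ bits, so its sign has a Boolean circuit of polynomial size and depth $O(\log^2d)$. Theorem~\ref{thm:upper} applies with $R=r/2$. Hence, at polynomial width and polylogarithmic depth, the best certified radius on $\nu$ is $1/d$ up to logarithmic factors.
\end{remark}

Theorem~\ref{thm:main} gives no information once the depth is of order $d$. A smaller loss is unavoidable at every depth.

\begin{theorem}[Exponential Size at Any Depth]\label{thm:anydepth}
For $d=\binom m2$ with $m$ sufficiently large, there are a finite set $\mathcal{D}\subseteq[-3,3]^d\times\{-1,+1\}$ and a $1$-Lipschitz function $H$, computed exactly by a ReLU network of polynomial size, such that $H(x)=3y$ on $\mathcal{D}$. Every LipsNet that certifies all of $\mathcal{D}$ at radius $1$, either by its Lipschitz certificate or by IBP with margin $0$, has $Dw\ge\exp(d^{1/7})$.
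\end{theorem}

\begin{remark}
The proof reduces to monotone circuit complexity. Reductions of this kind were used by \citet{ikenmeyer2019} for hazard-free circuits and by \citet{mikulincer2022} for networks with nonnegative weights.
\end{remark}

\section{Consequences}

The bounds hold for all weights, so they do not depend on a training method or on the amount of data. We record two consequences.

\paragraph{Randomized Smoothing} Smooth the classifier $\operatorname{sign}F$ with Gaussian noise of standard deviation $r/(2\sqrt{\ln d})$. The noise has $\ell_\infty$-norm below $r$ with probability at least $1-2/d$. The certificate of \citet{cohen2019} then gives the $\ell_2$ radius $r\Phi^{-1}(1-2/d)/(2\sqrt{\ln d})=\Omega(1)$, where $\Phi$ is the normal distribution function. This yields an $\ell_\infty$ radius $\Omega(d^{-1/2})$ at every data point. On $\nu$, smoothing thus beats every LipsNet of polynomial width and polylogarithmic depth by a factor $d^{1/2-o(1)}$.

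\paragraph{Behavior Cloning} Draw the state $x$ independently from $\nu$ at every step, and give action $u\in\R$ the reward $1-\min\{1,|u-F(x)|/r\}$. The expert $F$ loses at most $\rho/r$ per step under observation errors of size $\rho$. The corresponding product certificate for a clone is $K\rho/r$. By Corollary~\ref{cor:approx}, either the clone has mean action error above $r/8$, or this certificate is vacuous already at some $\rho=O(D\log^2(Dw)/d)$. The fitting error discussed by \citet{wu2025} can therefore be unavoidable even when the expert is small and $1$-Lipschitz.

\section{Discussion}

We showed that a small robust network need not have a small certified counterpart. At polynomial width and polylogarithmic depth, the worst-case loss in radius is of order $d$ up to logarithms, for both Lipschitz certificates and IBP with polynomially bounded weights and inverse margin. At unrestricted depth we proved only a loss of a factor $3$. We do not know whether polynomial-size networks of depth greater than $d$ must lose an unbounded factor. Our distributions are worst-case constructions, and we make no claim about natural data. The proofs also use the $\ell_\infty$-norm and the coordinatewise form of the certificates. They do not cover spectral-norm constraints or relaxations that track relations between neurons.

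\begin{thebibliography}{99}\small
\bibitem[Ajtai et~al.(1983)]{aks1983} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.
\bibitem[Anil et~al.(2019)]{anil2019} C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem[Arora et~al.(2018)]{arora2018} R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
\bibitem[Austin(2016)]{austin2016} T. Austin. On the failure of concentration for the $\ell_\infty$-ball. \emph{Israel J. Math.} 211, 2016.
\bibitem[Baader et~al.(2020)]{baader2020} M. Baader, M. Mirman, M. Vechev. Universal approximation with certified networks. \emph{ICLR}, 2020.
\bibitem[Blum et~al.(2020)]{blum2020} A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. \emph{JMLR} 21, 2020.
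\bibitem[Bollob\'as(1988)]{bollobas1988} B. Bollob\'as. The isoperimetric number of random regular graphs. \emph{European J. Combin.} 9, 1988.
\bibitem[Cai et~al.(1992)]{cai1992} J.-Y. Cai, M. F\"urer, N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem[Chan(1998)]{chan1998} T. M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.} 20, 1998.
\bibitem[Cohen et~al.(2019)]{cohen2019} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem[G\"o\"os and Pitassi(2018)]{goos2018} M. G\"o\"os, T. Pitassi. Communication lower bounds via critical block sensitivity. \emph{SIAM J. Comput.} 47, 2018.
\bibitem[Gowal et~al.(2018)]{gowal2018} S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.
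\bibitem[Huster et~al.(2018)]{huster2018} T. Huster, C.-Y. J. Chiang, R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. \emph{ECML PKDD Workshops}, 2018.
\bibitem[Ikenmeyer et~al.(2019)]{ikenmeyer2019} C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, K. Sreenivasaiah. On the complexity of hazard-free circuits. \emph{J. ACM} 66, 2019.
\bibitem[Kaucher(1980)]{kaucher1980} E. Kaucher. Interval analysis in the extended interval space IR. \emph{Computing Suppl.} 2, 1980.
\bibitem[Kumar et~al.(2020)]{kumar2020} A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. \emph{ICML}, 2020.
\bibitem[Li et~al.(2022)]{li2022} B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. \emph{NeurIPS}, 2022.
\bibitem[Mikulincer and Reichman(2022)]{mikulincer2022} D. Mikulincer, D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. \emph{NeurIPS}, 2022.
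\bibitem[Mirman et~al.(2022)]{mirman2022} M. Mirman, M. Baader, M. Vechev. The fundamental limits of neural networks for interval certified robustness. \emph{TMLR}, 2022.
\bibitem[Pudl\'ak(1997)]{pudlak1997} P. Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{J. Symbolic Logic} 62, 1997.
\bibitem[Razborov(1985)]{razborov1985} A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Soviet Math. Dokl.} 31, 1985.
\bibitem[Tardos(1988)]{tardos1988} \'E. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. \emph{Combinatorica} 8, 1988.
\bibitem[Tseitin(1968)]{tseitin1968} G. S. Tseitin. On the complexity of derivation in propositional calculus. \emph{Studies in Constructive Mathematics and Mathematical Logic II}, 1968.
\bibitem[Wang et~al.(2022)]{wang2022} Z. Wang, A. Albarghouthi, G. Prakriya, S. Jha. Interval universal approximation for neural networks. \emph{POPL}, 2022.
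\bibitem[Wu et~al.(2025)]{wu2025} S. Wu, Y. Jin, P. Niu, A. Datta, S. B. Andersson. Robust behavior cloning via global Lipschitz regularization. arXiv:2506.19250, 2025.
\bibitem[Zhang et~al.(2021)]{zhang2021} B. Zhang, T. Cai, Z. Lu, D. He, L. Wang. Towards certifying $\ell_\infty$ robustness using neural networks with $\ell_\infty$-dist neurons. \emph{ICML}, 2021.
\bibitem[Zhang et~al.(2022)]{zhang2022} B. Zhang, D. Jiang, D. He, L. Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Technical Proofs}

\subsection{Preliminary}

We first reduce networks to circuits with two inputs per gate.

\begin{definition}[Lipschitz Circuit]
A Lipschitz circuit has input gates $x_1,\dots,x_d$. Every other gate applies a $1$-Lipschitz function to one or two earlier gates, called its children. The \emph{level} of a gate is the length of the longest path to it from an input. The depth is the largest level, and the size is the number of gates. For an input gate, put $I_g(x,\rho)=[x_i-\rho,x_i+\rho]$. For any other gate, $I_g(x,\rho)$ is the image of the product of its children's intervals.
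\end{definition}

By induction, every gate $g$ is a $1$-Lipschitz function of $x$, and $I_g(x,\rho)$ is a compact interval whose endpoints are continuous in $x$. The same induction gives
\begin{align}
&g(x)\in I_g(x,\rho)\subseteq[g(x)-\rho,\ g(x)+\rho],\label{eq:contain}\\
&I_g(x',\rho)\subseteq I_g(x,\rho+t)\quad\text{whenever }\Norm{x-x'}_\infty\le t.\label{eq:mono}
\end{align}

\begin{lemma}\label{lem:circuit}
For every LipsNet $f$, the function $f/K$ is computed by a Lipschitz circuit of depth $O(D\log w)$ and size $O(Dw^2\log w)$ whose output interval is $I_f(x,\rho)/K$. Every gate with two children is a minimum, a maximum or a convex combination.
\end{lemma}

\begin{proof}
Divide the values in layer $j$ by $P_j=\prod_{i\le j}\Norm{W_i}_\infty$. The weight matrix becomes $W_j/\Norm{W_j}_\infty$. An activation $\sigma$ becomes $\sigma(P_j\,\cdot)/P_j$, which is still $1$-Lipschitz. Order statistics commute with this scaling.

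Now consider a row $u\cdot x+b$ with $\Norm{u}_1\le1$. If $u=0$, use a gate that applies a constant function. Otherwise, place the values $\operatorname{sign}(u_i)x_i$ with $u_i\ne0$ at the leaves of a balanced binary tree. Each node computes the $|u_i|$-weighted mean of the leaves below it, which is a convex combination of its children. A last gate applies $a\mapsto\Norm{u}_1a+b$. Every variable occurs once, so the resulting interval is the exact range of the row on the incoming box.

An activation is one gate. An order statistic is computed by a sorting network of depth $O(\log w)$ with $O(w\log w)$ minimum and maximum gates \citep{aks1983}. These gates are nondecreasing, so the resulting interval has as endpoints the order statistic of the lower endpoints and that of the upper endpoints. This is again the exact range on the incoming box.
\end{proof}

\subsection{The Distribution and the Small Network}

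Let $d=5n$ with $n$ even and large. By \citet{bollobas1988}, there is a $3$-regular graph $(\cV,\cE)$ on $n$ vertices in which every set $\mathcal{U}$ of at most $n/2$ vertices has at least $|\mathcal{U}|/10$ outgoing edges. For $\psi:\cV\to\R$ and independent uniform vertices $v,v'$, it follows that
\begin{equation}\label{eq:cheeger}
\E_{v,v'}|\psi(v)-\psi(v')|\le\frac{20}{n}\sum_{\{u,u'\}\in\cE}|\psi(u)-\psi(u')|.
\end{equation}
Indeed, for the indicator of a set $\mathcal{U}$ the left side is at most $2\min\{|\mathcal{U}|,n-|\mathcal{U}|\}/n$. The general case follows by integrating over the level sets of $\psi$.

Let $\T=\R/\mathbb{Z}$, and let $|a|_\T$ be the distance from $a$ to the nearest integer. We give $\T^{\cV\cup\cE}$ the metric $\max_j|z_j-z'_j|_\T$. Define the compact group
\[
\cZ=\Big\{z\in\T^{\cV\cup\cE}:\ 2z_v=\sum_{e\ni v}z_e\ \text{ for all }v\in\cV\Big\},
\qquad
\chi(z)=\sum_{v\in\cV}z_v-\sum_{e\in\cE}z_e .
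\]
Every edge has two endpoints, so summing the constraints gives $2\chi(z)=0$ on $\cZ$. Thus $\cZ$ is the union of the cosets $\cZ_0=\{\chi=0\}$ and $\cZ_1=\{\chi=1/2\}$. Each carries its uniform (Haar) probability measure.

We use two kinds of translation. Write $\mathbf{1}_j$ for the coordinate vectors.
\begin{itemize}
\item The \emph{flip} $z\oplus v=z+\frac12\mathbf{1}_v$ is a measure-preserving isometry that exchanges $\cZ_0$ and $\cZ_1$. It is its own inverse.
\item For an edge $e=\{u,u'\}$, let $\xi_e=2\cdot\mathbf{1}_e+\mathbf{1}_u+\mathbf{1}_{u'}$. For real $\alpha$, the \emph{rotation} $z\mapsto z+\alpha\xi_e$ preserves each $\cZ_q$ and its measure.
\end{itemize}
The two are related by
\begin{equation}\label{eq:half}
z+\tfrac12\xi_e=z\oplus u\oplus u' .
\end{equation}

Encode an angle by $\iota(a)=(|a|_\T,\,|a-\tfrac14|_\T)\in[0,\tfrac12]^2$. This map is injective, piecewise linear and $1$-Lipschitz, and its image is the boundary of a square. Applying it to each of the $5n/2$ angles gives a $1$-Lipschitz map $\iota:\cZ\to[0,\tfrac12]^d$. The distribution $\nu$ is the law of $(\iota(z),y)$, where $z$ is uniform on $\cZ$, with $y=-1$ on $\cZ_0$ and $y=+1$ on $\cZ_1$.

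\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A continuous piecewise linear map on a compact polyhedron in $\R^k$ extends to one on $\R^k$, by triangulation. Every continuous piecewise linear map on $\R^k$ is computed by a ReLU network \citep{arora2018}. A fixed map of this kind therefore costs $O(1)$ neurons. All the fixed maps below, and the constant $r$, can be chosen rational.

Fix a continuous piecewise linear map $\pi$ from a polygonal annulus around $\iota(\T)$ to $\T$, with $\pi(\iota(a))=a$. Choose $r\in(0,1)$ so small that $\Norm{p-\iota(a)}_\infty\le r$ implies that $\pi(p)$ is defined and $|\pi(p)-a|_\T\le1/20$.

For $x\in\R^d$, let $x_{(j)}\in\R^2$ be the block of angle $j$. Let $x_{[v]}\in\R^8$ collect the blocks of $v$ and its three edges. Let $\mathcal{L}\subseteq\R^8$ be the polyhedron of encodings of the tuples with $2a_0=a_1+a_2+a_3$. Put
\[
\delta(x)=\max_{v\in\cV}\dist(x_{[v]},\mathcal{L}),\qquad M(x)=\max\{r-\delta(x),0\}.
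\]
The function $M$ is $1$-Lipschitz. It is computed by $n$ copies of a fixed piecewise linear map and a balanced tree of maxima.

Suppose that $\delta(x)\le r$, and put $z_j=\pi(x_{(j)})$. Then $|2z_v-\sum_{e\ni v}z_e|_\T\le5/20$, so this angle has a unique real representative $\beta_v\in[-\frac14,\frac14]$. Define $\hat z_v=z_v-\beta_v/2$ and $\hat z_e=z_e$. The point $\hat z$ lies in $\cZ$ and depends continuously on $x$. It equals $z$ when $x=\iota(z)$ with $z\in\cZ$.

The maps $x_{[v]}\mapsto\iota(\hat z_v)$, $x_{(e)}\mapsto\iota(-\hat z_e)$ and $(\iota(a),\iota(b))\mapsto\iota(a+b)$ are fixed piecewise linear maps on compact polyhedra. A balanced tree of additions therefore computes $\iota(\chi(\hat z))$ with $O(d)$ neurons and depth $O(\log d)$. Multiplying its first coordinate by $4$ and subtracting $1$ gives a continuous function $Q$ on $\R^d$. It takes values in $\{-1,+1\}$ where $\delta\le r$, and equals the label on the data.

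Let $F=\med(-M,Q,M)$. Then $F=QM$ where $M>0$, and $F=0$ elsewhere. In particular, $F=ry$ on the data. If $F(x)F(x')\ge0$, then $|F(x)-F(x')|=|M(x)-M(x')|\le\Norm{x-x'}_\infty$. Otherwise $F$ vanishes at some point $x''$ of the segment from $x$ to $x'$. Since $|F|=M$, we get
\[
|F(x)-F(x')|=M(x)+M(x')\le\Norm{x-x''}_\infty+\Norm{x''-x'}_\infty=\Norm{x-x'}_\infty. \qedhere
\]
\end{proof}

\subsection{Upper Bound on the Certified Radius}

We first show that a Lipschitz function barely depends, on average, on which vertex is flipped. We then strengthen this to a statement with exponentially small failure probability, and apply it at every gate.

\subsubsection{Influence of the Flipped Vertex}

For a Lipschitz function $\phi$ on $\cZ_q$, write $\lip\phi(z)=\limsup_{z'\to z}|\phi(z')-\phi(z)|/\dist(z',z)$.

\begin{lemma}\label{lem:influence}
Let $\phi:\cZ_q\to\R$ be Lipschitz, with $\lip\phi\le\Lambda$ for a continuous function $\Lambda$. Let $z\in\cZ_{1-q}$ and $v,v'\in\cV$ be independent and uniform. Then
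\[
\E\,|\phi(z\oplus v)-\phi(z\oplus v')|\le\frac{30}{n}\,\E_{\cZ_q}\Lambda .
\]
\end{lemma}

\begin{proof}
Let $z'$ be uniform on $\cZ_q$. By \eqref{eq:cheeger} and \eqref{eq:half}, the left side is at most
\begin{equation}\label{eq:edges}
\frac{20}{n}\sum_{e\in\cE}\E\,\big|\phi(z'+\tfrac12\xi_e)-\phi(z')\big| .
\end{equation}
For fixed $z'$, the function $\Psi(\alpha)=\phi(z'+\sum_e\alpha_e\xi_e)$ on $\R^{\cE}$ is periodic and Lipschitz, and hence differentiable almost everywhere. The graph is $3$-regular, so $\Norm{\sum_e\alpha_e\xi_e}_\infty\le3\Norm{\alpha}_\infty$. Differentiating in the direction $\operatorname{sign}\nabla\Psi(\alpha)$ gives
\[
\sum_e|\partial_e\Psi(\alpha)|\le3\,\Lambda\Big(z'+\sum_e\alpha_e\xi_e\Big)\quad\text{for almost every }\alpha .
\]
For uniform $\alpha\in[0,1]^{\cE}$, integration along coordinate $e$ gives
\[
\E_\alpha|\Psi(\alpha+\tfrac12\mathbf{1}_e)-\Psi(\alpha)|\le\tfrac12\,\E_\alpha|\partial_e\Psi(\alpha)| .
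\]
Sum over $e$ and average over $z'$. The point $z'+\sum_e\alpha_e\xi_e$ is uniform on $\cZ_q$, so the sum in \eqref{eq:edges} is at most $\frac32\E\Lambda$.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $\cS\subseteq\cZ_1$ be closed and let $t,\epsilon>0$. Let $\cB(\cS)$ be the set of $z\in\cZ_0$ such that
\[
|\{v:\ z\oplus v\in\cS\}|\ge n/2
\qquad\text{and}\qquad
|\{v:\ \dist(z\oplus v,\cS)>t\}|>\epsilon n .
\]
Then $\cB(\cS)$ has measure at most $2\exp(-\epsilon tn/540)$.
\end{lemma}

\begin{proof}
Let $p$ be the measure of $\cB=\cB(\cS)$, and assume $p>0$. Put $\lambda=(3/t)\ln(1/p)$. For $z\in\cZ_0$ and $z'\in\cZ_1$, define
\[
\omega(z)=e^{-\lambda\dist(z,\cB)},\qquad
\bar\omega(z')=\frac1n\sum_{u\in\cV}\omega(z'\oplus u),\qquad
h(z')=\med\Big(0,\ \frac{3\dist(z',\cS)}{t}-1,\ 1\Big).
\]
Flips are measure-preserving isometries, and $0\le h\le1$. Therefore
\[
\E\bar\omega=\E\omega,\qquad \lip\omega\le\lambda\omega,\qquad \lip(\bar\omega h)\le(\lambda+3/t)\,\bar\omega .
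\]
With $z\in\cZ_0$ and $v,v'\in\cV$ independent and uniform, we bound
\[
A=\E\big[\omega(z)\,|h(z\oplus v)-h(z\oplus v')|\big]
\]
from both sides.

\emph{Lower bound.} Suppose that $\dist(z,\cB)<t/3$. Then $h(z\oplus v)=0$ for at least $n/2$ vertices, and $h(z\oplus v)=1$ for at least $\epsilon n$ vertices. Hence $\E_{v,v'}|h(z\oplus v)-h(z\oplus v')|\ge\epsilon$. These points $z$ contribute at least $p$ to $\E\omega$, because $\omega=1$ on $\cB$. The remaining points contribute at most $e^{-\lambda t/3}=p$. Thus $A\ge\frac\epsilon2\E\omega$.

\emph{Upper bound.} Since $0\le h\le1$, the triangle inequality gives
\[
A\le\E\big|(\bar\omega h)(z\oplus v)-(\bar\omega h)(z\oplus v')\big|+2\,\E\big|\omega(z)-\bar\omega(z\oplus v)\big| .
\]
By Lemma~\ref{lem:influence}, the first term is at most $\frac{30}n(\lambda+3/t)\E\omega$. For the second, the point $z'=z\oplus v$ is uniform on $\cZ_1$ and independent of $v$. With $u$ an independent uniform vertex, Jensen's inequality and Lemma~\ref{lem:influence} give
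\[
\E\big|\omega(z)-\bar\omega(z')\big|\le\E\big|\omega(z'\oplus v)-\omega(z'\oplus u)\big|\le\frac{30\lambda}{n}\E\omega .
\]

Comparing the two bounds yields
\[
\frac\epsilon2\le\frac{30}{n}\Big(3\lambda+\frac3t\Big)=\frac{270\ln(1/p)+90}{tn}.
\]
So $\ln(1/p)\ge\epsilon tn/540-1/3$, and the claim follows from $e^{1/3}<2$.
\end{proof}

\subsubsection{Propagation Through the Circuit}

\begin{theorem}\label{thm:circuit}
Consider a Lipschitz circuit of size $s$ and depth $\Delta\ge1$ with output gate $o$. Let $\gamma\in(0,1]$, $\epsilon\in[1/n,1/4]$ and
\[
\rho\ge\frac{540\,\Delta}{\epsilon n}\,\ln\frac{6s\Delta}{\gamma\epsilon}.
\]
Then $\Pr_\nu[\,ya>\gamma\text{ for all }a\in I_o(x,\rho)\,]\le1/2+\epsilon$.
\end{theorem}

\begin{proof}
Put $\eta=\gamma/\Delta$ and $t=\frac{540}{\epsilon n}\ln\frac{6s}{\eta\epsilon}$, so that $\rho\ge\Delta t$. We write $g(z)$ and $I_g(z,\cdot)$ for $g(\iota(z))$ and $I_g(\iota(z),\cdot)$.

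\emph{The exceptional set.} For a gate $g$ of level $\ell\ge1$ and $\theta\in\eta\mathbb{Z}$, define the closed set
\[
\cS_{g,\theta}=\Big\{z'\in\cZ_1:\ \dist\big(\theta,\ I_g(z',(\ell-1)t)\big)\le(\ell-\tfrac12)\eta\Big\}.
\]
We only consider those $\theta$ that are within $\eta/2$ of some value of $g$ on $\cZ_0$. These values lie in an interval of length $1/2$, because $g$ is $1$-Lipschitz. So there are at most $3/\eta$ such $\theta$ for each gate. Call $z\in\cZ_0$ \emph{good} if it lies in none of the sets $\cB(\cS_{g,\theta})$. By Lemma~\ref{lem:rare},
\[
\Pr[z\text{ is not good}]\le\frac{6s}{\eta}\,e^{-\epsilon tn/540}=\epsilon .
\]

\emph{The induction.} Fix a good $z$. Say that a vertex $v$ is \emph{matched} at a gate $g$ of level $\ell$ if
\[
\dist\big(g(z),\ I_g(z\oplus v,\ell t)\big)\le\ell\eta .
\]
We claim that at most $\epsilon n$ vertices are unmatched at each gate. An input coordinate is changed by the flip of at most one vertex, and $1\le\epsilon n$, so the claim holds at level $0$.

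Let $g$ have level $\ell\ge1$. At least $(1-2\epsilon)n\ge n/2$ vertices are matched at all children of $g$. Take such a vertex $v$. By \eqref{eq:mono}, for each child $c$ the interval $I_c(z\oplus v,(\ell-1)t)$ contains a point within $(\ell-1)\eta$ of $c(z)$. Applying the $1$-Lipschitz function of the gate to these points gives
\[
\dist\big(g(z),\ I_g(z\oplus v,(\ell-1)t)\big)\le(\ell-1)\eta .
\]
Choose $\theta\in\eta\mathbb{Z}$ with $|\theta-g(z)|\le\eta/2$. Then $z\oplus v\in\cS_{g,\theta}$ for at least $n/2$ vertices.

Since $z$ is good, for all but at most $\epsilon n$ vertices $v$ there is a point $z'\in\cS_{g,\theta}$ within distance $t$ of $z\oplus v$. The map $\iota$ is $1$-Lipschitz, so \eqref{eq:mono} gives
\[
I_g(z',(\ell-1)t)\subseteq I_g(z\oplus v,\ell t).
\]
The interval on the left is within $(\ell-\frac12)\eta$ of $\theta$, and hence within $\ell\eta$ of $g(z)$. So each of these vertices is matched at $g$, which proves the claim.

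\emph{The output.} Let $z\in\cZ_0$ and $v\in\cV$ be independent and uniform. Consider the events
\[
\mathcal{A}_0=\{o(z)\le0\},\qquad \mathcal{A}_1=\{\min I_o(z\oplus v,\rho)>\gamma\}.
\]
If both occur, then $v$ is unmatched at $o$, since $\Delta t\le\rho$ and $\Delta\eta=\gamma$. By the claim and the bound on the exceptional set, $\Pr[\mathcal{A}_0\cap\mathcal{A}_1]\le2\epsilon$. Hence $\Pr[\mathcal{A}_0]+\Pr[\mathcal{A}_1]\le1+2\epsilon$.

By \eqref{eq:contain}, the certified fraction of $\cZ_0$ is at most $\Pr[\mathcal{A}_0]$. The certified fraction of $\cZ_1$ equals $\Pr[\mathcal{A}_1]$, because $z\oplus v$ is uniform on $\cZ_1$. Averaging the two proves the theorem.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:ibp}, Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:approx}]
Apply Theorem~\ref{thm:circuit} to the circuit of Lemma~\ref{lem:circuit}, with margin $\gamma/K$. We have $n=d/5$, $\Delta=O(D\log w)$, $s=O(Dw^2\log w)$ and $1/\epsilon\le w$. This gives Theorem~\ref{thm:ibp}.

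Now take $\gamma=K/d$. The radius in Theorem~\ref{thm:ibp} becomes $\rho_0=O(D\log^2(Dw)/(\epsilon d))$. By \eqref{eq:contain}, if $yf(x)>K(\rho_0+1/d)$, then IBP certifies $(x,y)$ at radius $\rho_0$ with margin $\gamma$. This gives Theorem~\ref{thm:main}(b), after enlarging $C$.

Under the hypothesis of Corollary~\ref{cor:approx}, Markov's inequality gives $\Pr[yf(x)>r/2]\ge3/4$. Theorem~\ref{thm:main}(b) with $\epsilon=1/8$ then forces $r/(2K)<8CD\log^2(Dw)/d$.
\end{proof}

\subsection{A LipsNet from a Robust Circuit}

The proof uses $d+1$ diagonally shifted grids, a standard device in computational geometry \citep{chan1998}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $j=0,\dots,d$, let $\mathcal{G}_j=aj+R\mathbb{Z}$. These sets partition $a\mathbb{Z}$. A real number is at distance less than $a/2$ from at most one of them. So for every $x\in\R^d$, some $j$ satisfies
\[
\mu_j(x):=\min_i\dist(x_i,\mathcal{G}_j)\ge a/2 .
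\]

Fix $j$, and let $x^j$ be obtained by rounding each coordinate of $x$ down to $\mathcal{G}_j$. Represent Boolean values by $\pm1$. Replace each input bit that belongs to coordinate $i$ by $\pm\dist(x_i,\mathcal{G}_j)$, where the sign is the value of that bit in the code of $x^j_i$. Use the plus sign if $x_i^j$ has no code. This is a $1$-Lipschitz function of $x_i$, because its sign changes only where it vanishes.

Replace AND, OR and NOT by minimum, maximum and negation. By induction over the gates, the product of a gate's real value with its Boolean value on $x^j$ is at least $\mu_j(x)$. Let $g_j$ be the real output. For $(x,y)\in\mathcal{D}$ we have $\Norm{x^j-x}_\infty\le R$, so $yg_j(x)\ge\mu_j(x)\ge0$. Therefore
\[
f=\tfrac12\big(\max_jg_j+\min_jg_j\big)
\]
satisfies $yf(x)\ge a/4$. This takes one layer for the inputs, $\Delta$ layers for the $d+1$ parallel copies of the circuit, and two final layers. Every row of every weight matrix has $\ell_1$-norm at most $1$.
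\end{proof}

\subsection{Size Bound at Unrestricted Depth}

Identify graphs on $m$ vertices with vectors $u\in\{0,1\}^d$, and let $k=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. A \emph{monotone real circuit} has gates that compute arbitrary nondecreasing real functions of at most two earlier gates. We use two published results.
\begin{itemize}
\item Some monotone Boolean function $\tau$, computable in polynomial time, equals $1$ on graphs containing a $k$-clique and $0$ on $(k-1)$-colorable graphs \citep{tardos1988}.
\item A monotone real circuit that outputs $1$ on all $k$-cliques and $0$ on all complete $(k-1)$-partite graphs has size $2^{\Omega((m/\log m)^{1/3})}$ \citep{pudlak1997}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:anydepth}]
Scalars are subtracted from vectors coordinatewise. Let $\mathcal{D}$ contain $(4u-1,+1)$ for each $k$-clique $u$, and $(4u-3,-1)$ for each complete $(k-1)$-partite graph $u$.

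\emph{The small network.} Define
\[
H(x)=\max\big\{\theta:\ \tau\big((\mathbb{I}[x_i\ge\theta])_{i\le d}\big)=1\big\}.
\]
This function is nondecreasing and satisfies $H(x+c)=H(x)+c$ for scalars $c$, so it is $1$-Lipschitz. It equals $3y$ on $\mathcal{D}$.

To compute it, sort the coordinates as $x_{(1)}\ge\dots\ge x_{(d)}$. Put $\theta_j=(x_{(j)}+x_{(j+1)})/2$ and $\mu_j=(x_{(j)}-x_{(j+1)})/2$. Take a polynomial-size Boolean circuit for $\tau$, replace its gates by minimum, maximum and negation, and let $c_j$ be its output on $x-\theta_j$. If $\mu_j>0$, then $|c_j|\ge\mu_j$, and $c_j$ is positive exactly when $\tau$ accepts the set of the $j$ largest coordinates. Since $\tau$ is monotone,
\[
H(x)=x_{(d)}+\sum_{j=1}^{d-1}\big(\mu_j+\med(-\mu_j,c_j,\mu_j)\big).
\]
The right side is a ReLU network of polynomial size.

\emph{The lower bound.} By \eqref{eq:contain}, a Lipschitz certificate implies an IBP certificate with margin $0$ at the same radius. So suppose that IBP certifies $\mathcal{D}$ at radius $1$, and take the circuit of Lemma~\ref{lem:circuit}, of size $s$. We attach to each gate $g$ two numbers $L_g(u)$ and $U_g(u)$. They act as interval endpoints, except that $L_g>U_g$ is allowed, as in the arithmetic of \citet{kaucher1980}.
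\begin{itemize}
\item For input $i$, let $L_g=4u_i-2$ and $U_g=0$.
\item For a minimum, maximum or convex combination, apply the same operation to the children's values of $L$, and separately to their values of $U$.
\item For a gate that applies $\sigma$ to one child $c$, call a nonempty interval $[a,b]$ \emph{admissible} if $a\le L_c$ and $b\ge U_c$. Let $L_g=\sup\min_{[a,b]}\sigma$ and $U_g=\inf\max_{[a,b]}\sigma$, both taken over admissible intervals.
\end{itemize}
The last two numbers are finite, because every admissible interval meets the segment between $L_c$ and $U_c$. Raising $L_c$ or lowering $U_c$ enlarges the family of admissible intervals. Hence the quantities $L_g$ and $-U_g$ form a monotone real circuit of size $O(s)$ in the variables $u$.

Write $I_g=I_g(x,1)$ for the data point $x$ associated with $u$. We claim that
\begin{align*}
L_g\ge\min I_g,\quad U_g\le\max I_g&\qquad\text{if $u$ is a $k$-clique},\\
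L_g\le\max I_g,\quad U_g\ge\min I_g&\qquad\text{if $u$ is complete $(k-1)$-partite}.
\end{align*}
At an input, $I_g$ is $[4u_i-2,4u_i]$ in the first case and $[4u_i-4,4u_i-2]$ in the second, so the claim holds. Gates with two children preserve it because they are nondecreasing. Consider a gate $g=\sigma(c)$. In the first case $I_c$ is admissible, which gives both inequalities. In the second case every admissible interval meets $I_c$, which again gives both.

At the output, $I_o$ is positive on cliques and negative on complete $(k-1)$-partite graphs. So the monotone function $\mathbb{I}[L_o>0]$ separates the two families. Pudl\'ak's bound gives $s\ge2^{\Omega((m/\log m)^{1/3})}$. Since $s=O((Dw)^3)$ and $m\ge\sqrt d$, we obtain $Dw\ge\exp(d^{1/7})$ for large $m$.
\end{proof}

\end{document}
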